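# Optimal approximation schemes for finding the best set of disjunctions of categorical predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider replacing a categorical attribute of a data set $D$ by $k$ disjunctions of its categorical predicates, so that as few pairs of a positive and a negative example as possible remain undistinguished. This amounts to partitioning vectors $(a_i,b_i)$ into $2^k$ cells $S$ so as to minimize $\sum_S(\sum_{i\in S}a_i)(\sum_{i\in S}b_i)$.

The problem is strongly NP-hard, and greedy selection can be arbitrarily bad. We show that a solution within a factor $1+\epsilon$ of the optimum can be found in $O(|D|)+2^{O(\epsilon^{-1/2}\log^4(1/\epsilon))}$ operations, uniformly in $k$. For an additive error $\epsilon$ in the fraction of distinguished pairs, the exponent $1/2$ drops to $1/3$. Both exponents are optimal under the Exponential Time Hypothesis. The main tool is a separator theorem for near-optimal partitions, derived from the extension property of monotone operators.

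## 1 Introduction

Rule based learning methods work with binary attributes, so a categorical attribute with many values must first be encoded by a few predicates. Boros and Meñkov [4] proposed to use disjunctions of the categorical predicates, and gave exact and approximate algorithms for finding the best single disjunction. They also measured the power of a *set* of predicates, by the discounted Hamming distance, but they built such sets greedily from individually good candidates. In this paper we ask how hard it is to find the best set of $k$ disjunctions.

Let $D=D^+\cup D^-$ consist of positive and negative examples, and let an attribute divide $D$ into nonempty categories indexed by $I=\{1,\dots,n\}$. Category $i$ contains $a_i$ positive and $b_i$ negative examples, and $P_i$ is its indicator. A *disjunction* is a predicate $\bigvee_{i\in X}P_i$ with $X\subseteq I$. A pair in $D^+\times D^-$ is *undistinguished* by a set $\mathcal P$ of disjunctions if each member of $\mathcal P$ takes equal values on its two examples. Let $H(\mathcal P)$ be the number of such pairs, and let
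$$\zeta(\mathcal P)=1-\frac{H(\mathcal P)}{|D^+||D^-|}.$$
For one predicate, $\zeta$ is the measure $\zeta_{quad}$ of [4]. For a set, the discounted Hamming distance of depth one with discount $\alpha$ equals $\alpha|D^+||D^-|+(1-\alpha)H(\mathcal P)$. An approximation ratio for $H$ therefore holds for that distance too.

A list of $k$ disjunctions assigns a word of $\{0,1\}^k$ to each category, and every assignment can occur. A pair is undistinguished exactly when its two categories receive the same word. Let us call the categories *items*, and the classes of items with a common word *cells*. Writing $A_S=\sum_{i\in S}a_i$, $B_S=\sum_{i\in S}b_i$ and $m=2^k$, our problem becomes
$$\operatorname{opt}(I,m)=\min\Big\{\sum_{S\in\mathcal S}A_SB_S\ \Big|\ \mathcal S\text{ is a partition of }I\text{ into at most }m\text{ cells}\Big\}.\tag{1}$$
We call the sum in (1) the *cost* of $\mathcal S$. We allow any integer $m\ge1$ as part of the input, and at times we allow real weights $a_i,b_i$.

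## 2 Main Results

Problem (1) also arises when data items are allocated to broadcast channels with flat schedules [15]. It is solvable in polynomial time if all $a_i$ are equal, and is strongly NP-hard in general [3]. For concave cell costs, some optimal partition is consecutive in the order of the ratios $a_i/b_i$ [5], but the product is neither concave nor convex. The product also vanishes on both axes, so the vector assignment scheme of [8], which needs a cell cost dominating a norm, does not apply. We know of no earlier approximation scheme for (1) with $m$ in the input, for any dependence on $\epsilon$.

The closest results concern the special case $a_i=b_i$, which is load balancing in the $\ell_2$ norm. An approximation scheme for it was given in [2]. Chen, Tao and Verschae [6] reduced the time to $2^{\tilde O(1/\sqrt\epsilon)}+n^{O(1)}$ and proved this essentially optimal. They group the jobs into classes of relative width $\sqrt\epsilon$, and observe that sorting each class removes the first order error. We use classes of the same width. With two weights, however, there is no single order in which to sort, and a grid of this width has at least order $1/\epsilon$ classes.

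After some preparation in Sections 3 and 4, we prove in Section 5 a statement that replaces sorting. A *condition* on item $i$ is either a linear inequality in $(a_i,b_i)$, strict or not, or an inequality $i\le i_0$. A *term* is a conjunction of at most nine conditions. Logarithms are to base 2.

**Theorem 1** *There is an absolute constant $C\ge1$ with the following property. Let the weights be positive reals, let $2\le m\le n$, and let $\eta\in\{4^{-1},4^{-2},\dots\}$. Then some set $J\subseteq I$, defined by a disjunction of at most $C\eta^{-1/2}\log^{3/2}(n/\eta)$ terms, satisfies*
$$\operatorname{opt}(J,\lfloor m/2\rfloor)+\operatorname{opt}(I\setminus J,\lceil m/2\rceil)\le(1+C\eta)\operatorname{opt}(I,m).$$

In Section 6 we turn this into an algorithm. Our algorithms are deterministic, we count arithmetic operations and comparisons, and we assume $0<\epsilon\le1/2$ throughout.

**Theorem 2** *For positive real weights and any $m$, a partition of cost at most $(1+\epsilon)\operatorname{opt}(I,m)$ can be found in $2^{O(\epsilon^{-1/2}\log^4(n/\epsilon))}$ time.*

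In Section 7 we shrink the instances that come from data sets, and obtain our main result.

**Theorem 3** *Given a data set $D$ and any $m$, problem (1) can be solved within a factor $1+\epsilon$ in time*
$$O(|D|)+2^{O(\epsilon^{-1/2}\log^4(1/\epsilon))}.$$
*In particular, for any $k$, this time suffices to find $k$ disjunctions that minimize $H$ within a factor $1+\epsilon$.*

The basic guarantee in [4] is additive: one disjunction with $\zeta$ within $\epsilon$ of the best is found in $O(n\log n+2^{O(1/\sqrt\epsilon)}n)$ time. For fixed $k$, standard dynamic programming gives a polynomial dependence on $1/\epsilon$. For unrestricted $k$ we have the following bound.

**Corollary 1** *Given $D$ and any $k$, one can find $k$ disjunctions that maximize $\zeta$ within an additive error $\epsilon$ in $O(|D|)+2^{O(\epsilon^{-1/3}\log^4(1/\epsilon))}$ time.*

In Section 8 we deduce from the reduction of [6] that neither exponent can be lowered.

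**Theorem 4** *Assume the Exponential Time Hypothesis (ETH), and let $0<\gamma<1/3$. With $k$ in the input, no algorithm minimizes $H$ within a factor $1+\epsilon$ in $2^{O(\epsilon^{-1/2+\gamma})}|D|^{O(1)}$ time, and none maximizes $\zeta$ within an additive error $\epsilon$ in $2^{O(\epsilon^{-1/3+\gamma})}|D|^{O(1)}$ time.*

## 3 Greedy and optimal partitions

Let us first see that the disjunctions cannot be chosen one at a time, even if each choice is optimal among all $2^n$ disjunctions. Take $k=2$, an integer $t\ge3$, and the four items
$$(t^4,0),\quad(t,1),\quad(1,t),\quad(0,t^2).$$
Two disjunctions can separate all four items, at cost $2t$. The best single disjunction isolates the first item, since this costs $(t+1)(t^2+t+1)<t^4$ and every other split costs at least $t^4$. Any second disjunction then leaves two of the other items together, at a cost exceeding $t^2$.

Splitting a cell never increases the cost. Hence, for $m\le n$, some optimal partition has exactly $m$ nonempty cells, and we always choose such a partition.

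**Lemma 1** *Let $S\ne T$ be cells of an optimal partition.*

(a) *For every $X\subseteq S$ we have $A_X(B_S-B_X)+B_X(A_S-A_X)\le A_XB_T+B_XA_T$.*

(b) *If $|S|\ge2$, then $A_S\le2A_T$ or $B_S\le2B_T$.*

**Proof.** Part (a) says that moving $X$ to $T$ does not lower the cost. Suppose that (b) fails, and split $S$ into two nonempty parts. For one of them, $X$, the fractions $s=A_X/A_S$ and $t=B_X/B_S$ satisfy $0<s+t\le1$. Dividing (a) by $A_SB_S$ gives $s+t-2st<(s+t)/2$. Thus $s+t<4st\le(s+t)^2$, a contradiction. □

To describe exchanges of items, let us put
$$u_i=a_i+b_i,\quad v_i=a_i-b_i,\quad U_S=A_S+B_S,\quad V_S=A_S-B_S,$$
so that $4A_SB_S=U_S^2-V_S^2$. With an item $i$ in cell $S$ we associate the point
$$\xi_i=(u_i,v_i,p_i,q_i),\qquad p_i=u_i-U_S,\quad q_i=V_S.$$
For two points of $\mathbb R^4$ let
$$[\xi,\xi']=(u-u')(p-p')+(v-v')(q-q').$$
A family of points is *monotone* if $[\xi,\xi']\ge0$ for any two of its members.

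**Lemma 2** *The points $\xi_i$ of an optimal partition form a monotone family.*

**Proof.** If $i$ and $j$ share a cell, then $[\xi_i,\xi_j]=(u_i-u_j)^2$. Otherwise, exchanging them changes $\sum_S(U_S^2-V_S^2)$ by $2[\xi_i,\xi_j]-2(v_i-v_j)^2$, and this change is nonnegative. □

## 4 Monotone families

We first recall the finite form of the extension theorem for monotone operators, with its short proof.

**Lemma 3 (Minty [12], Debrunner and Flor [7])** *Let $\xi_1,\dots,\xi_r$ be a monotone family and let $x,\kappa\in\mathbb R$. There is a pair $(p,v)$ in the convex hull of the pairs $(p_i,v_i)$ such that the family remains monotone when $(x,v,p,\kappa)$ is added.*

**Proof.** Put $\mathbf z_i=(u_i,q_i)$, $\mathbf g_i=(p_i,v_i)$, $\mathbf z=(x,\kappa)$ and $G_{ij}=\langle\mathbf g_i-\mathbf g_j,\mathbf z_i-\mathbf z\rangle$. Since $G_{ij}+G_{ji}=[\xi_i,\xi_j]\ge0$, every probability vector $\lambda$ satisfies $\lambda^TG\lambda\ge0$. By the minimax theorem, some probability vector $\mu$ satisfies $G\mu\ge0$. Take $(p,v)=\sum_j\mu_j\mathbf g_j$. □

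The next lemma will show that two items on the wrong sides of a suitable line can be exchanged cheaply.

**Lemma 4** *Let $w>0$, and let $\xi^-,\xi^+,\xi_1,\xi_2$ be a monotone family with*
$$u^-=x-w,\quad u^+=x+2w,\quad u_1,u_2\in[x,x+w],\quad q_2\le q^-=q^+=\kappa\le q_1.$$
*Let $f$ be the affine function with $f(u^\pm)=v^\pm$. Put $h_t=v_t-f(u_t)$, $\theta=w(p^+-p^-)$ and $\rho=q_1-q_2$.*

(a) *We have $[\xi_1,\xi_2]\le\theta+2\rho(|h_1|+|h_2|)$.*

(b) *Suppose that $\min(q_1-\kappa,\kappa-q_2)\ge\rho/8>0$. Let $\ell$ be an affine function such that $\ell\ge f$ throughout $[u^-,u^+]$, or $\ell\le f$ throughout. If $v_1\le\ell(u_1)$ and $v_2\ge\ell(u_2)$, then $[\xi_1,\xi_2]\le49\theta$.*

**Proof.** Let $s$ be the slope of $f$. Replacing $v$ by $v-f(u)$ and $p$ by $p+sq$ preserves $[\cdot,\cdot]$ and $\theta$. We may therefore assume $f=0$ and $v_t=h_t$. Note that $\theta\ge0$ by monotonicity.

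Put $e_t=h_t(q_t-\kappa)$ for $t=1,2$. The inequalities $[\xi_t,\xi^\pm]\ge0$ give
$$p^--\frac{e_t}{u_t-u^-}\le p_t\le p^++\frac{e_t}{u^+-u_t}.\tag{2}$$
Both denominators lie in $[w,2w]$, so $w|p_1-p_2|\le\theta+|e_1|+|e_2|$. As $|e_t|\le\rho|h_t|$ and $|u_1-u_2|\le w$, part (a) follows.

The reciprocals of the two denominators add up to at least $1/w$, so (2) also gives $e_t\ge-\theta$. In the situation of (b), this implies $h_1\ge-\tau$ and $h_2\le\tau$, where $\tau=8\theta/\rho$.

An affine function of constant sign on $[x-w,x+2w]$ varies by a factor of at most 2 on $[x,x+w]$. If $\ell\ge0$, we thus have $0\le\ell(u_2)\le h_2\le\tau$ and $h_1\le\ell(u_1)\le2\tau$. If $\ell\le0$, we have $-\tau\le h_1\le\ell(u_1)\le0$ and $h_2\ge\ell(u_2)\ge-2\tau$. In both cases $|h_1|+|h_2|\le3\tau$, and (a) gives (b). □

## 5 Cutting an optimal partition in two

We shall divide the cells into two halves according to the ratio $A_S/B_S$, and cut the $(u,v)$-plane into vertical strips. Within each strip we exchange items until the halves are separated by straight lines. The construction uses an optimal partition, but it serves only to prove that $J$ exists.

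**Proof of Theorem 1.** Let $\delta=\sqrt\eta$, and let $L\ge8$ be the power of two with $n/\eta\le L<2n/\eta$.

*Step 1: Normalization.* Take an optimal partition, and order its $m$ cells by nondecreasing $A_S/B_S$, listing singletons of equal ratio by index. Call the first $\lfloor m/2\rfloor$ cells and their items *lower*, and the others *upper*.

Multiplying all $a_i$ by one positive constant and all $b_i$ by another does not affect the theorem. We may thus assume that the last lower cell has $A_S=B_S$, and that
$$\min_S\max(A_S,B_S)=1.$$
Let $T$ be a cell attaining this minimum, and let $\Gamma=\operatorname{opt}(I,m)$. Lower cells now have $V_S\le0$ and upper cells have $V_S\ge0$. The last lower cell shows that $\Gamma\ge1$.

Put $\mu_S=\min(A_S,B_S)$. The inequality $\mu_S\le A_SB_S$ and Lemma 1(b) give
$$\sum_S\mu_S\le\Gamma,\qquad\text{and}\qquad\mu_S\le2\ \text{ whenever }|S|\ge2.\tag{3}$$

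*Step 2: Three kinds of items.* Call item $i$ *big* if $\max(a_i,b_i)>2$. A big item with $a_i>b_i$ is upper. Indeed, a lower cell containing it would have $\mu_S=A_S>2$, so it would be a singleton by (3), contradicting $V_S\le0$. Likewise, a big item with $a_i<b_i$ is lower. Big items with $a_i=b_i$ are singletons, and the lower ones among them are those with index at most some $i_0$. Every cell containing an item that is not big has $\mu_S\le2$.

Among the upper cells with $A_S>L$, let $S^+$ have the least value $A^+$ of $A_S$, and put $\beta^+=\Gamma/(LA^+)$. Among the lower cells with $B_S>L$, let $S^-$ have the least value $B^-$ of $B_S$, and put $\beta^-=\Gamma/(LB^-)$. If either cell does not exist, the corresponding $\beta^\pm$ is zero. An item that is not big is *light* if
$$u_i\le1/L,\quad\text{or}\quad b_i\le\beta^+,\quad\text{or}\quad a_i\le\beta^-,$$
and *regular* otherwise.

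For a regular item $i\in S$ put $\pi_i=p_i+|q_i|=u_i-2\mu_S$. Then
$$1/L<u_i\le4,\qquad|\pi_i|\le4.\tag{4}$$
Lemma 1(a) gives $b_iA_S\le u_i+a_ib_i\le2u_i$, and likewise $a_iB_S\le2u_i$. These bounds are trivial when $S=T$. Consequently
$$b_i|q_i|\le2u_i\ \text{ if $i$ is upper},\qquad a_i|q_i|\le2u_i\ \text{ if $i$ is lower}.\tag{5}$$

If $i$ is upper and $A_S>L$, then $A^+\le A_S\le\Gamma/b_i<LA^+$ and $q_i\ge A_S-2$. The lower case is symmetric. Thus, for every regular item, $|q_i|$ lies in one of the intervals $[0,L]$, $[A^+/2,LA^+]$ and $[B^-/2,LB^-]$.

For each regular $i$ with $|q_i|\ge L^{-2}$, let $\kappa_i$ be the number of the form $\pm2^s$, $s\in\mathbb Z$, with $1/4<\kappa_i/q_i\le1/2$. Let $\mathcal K$ consist of these numbers and $0$. By the previous paragraph, $|\mathcal K|=O(\log L)$.

*Step 3: Auxiliary points.* For $\kappa\in\mathcal K$ define
$$\xi(0,\kappa)=(0,\,0,\,-|\kappa|-8,\,\kappa),\qquad\xi(8,\kappa)=(8,\,8\operatorname{sgn}\kappa,\,-|\kappa|+8,\,\kappa).$$
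We claim that these points, together with the points of the regular items, form a monotone family.

For any point write $\pi=p+|q|$ and $\sigma=u|q|-vq$. If $|v|\le u$ and $|v'|\le u'$, then
$$\begin{aligned}[\xi,\xi']&=(u-u')(\pi-\pi')-\sigma-\sigma'+(u|q'|-vq')+(u'|q|-v'q)\\&\ge(u-u')(\pi-\pi')-\sigma-\sigma'.\end{aligned}$$
The new points have $\sigma=0$, and $(u,\pi)=(0,-8)$ or $(8,8)$. The last expression is therefore nonnegative for any two of them. A regular item has $\sigma_i\le4u_i$ by (5). By (4), both $u_i(\pi_i+8)$ and $(8-u_i)(8-\pi_i)$ are at least $4u_i$. Together with Lemma 2, this proves the claim.

Using Lemma 3, we now add, one at a time, points
$$\xi(x,\kappa)=(x,\,v(x,\kappa),\,p(x,\kappa),\,\kappa)$$
for all dyadic rationals $x\in(0,8)$ and all $\kappa\in\mathcal K$. They satisfy $|v(x,\kappa)|\le8$. By monotonicity, $p(x,\kappa)$ is nondecreasing in $x$, and $v(x,\kappa)$ is nondecreasing in $\kappa$. In particular,
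$$\Phi(x)=\sum_{\kappa\in\mathcal K}p(x,\kappa)$$
is nondecreasing, and its total increase on $[0,8]$ is $\Lambda=16|\mathcal K|$.

*Step 4: Strips.* For each power of two $y$ with $1/L\le y\le2$, cut $(y,2y]$ into $1/\delta$ intervals of length $\delta y$. Keep bisecting every interval $(x,x+w]$ that violates
$$w\,\big(\Phi(x+2w)-\Phi(x-w)\big)\le\eta y.\tag{6}$$
All arguments of $\Phi$ here lie in $[0,8]$.

For fixed $y$ and $w$, the increments of $\Phi$ in (6) add up to at most $3\Lambda$. Hence at most $\min\{y/w,\ 3\Lambda w/(\eta y)\}$ intervals of length $w$ are bisected. The process therefore stops, and summing over the powers of two $w$ gives $O(\sqrt{\Lambda/\eta})$ bisections for each $y$.

We call the final intervals *strips*, and $y$ their *scale*. There are $O(\eta^{-1/2}\log^{3/2}L)$ strips, and they partition $(1/L,4]$.

*Step 5: Exchanges.* Fix a strip $(x,x+w]$ of scale $y$. For $\kappa\in\mathcal K$, let $f_\kappa$ be the affine function that agrees with $v(\cdot,\kappa)$ at $x-w$ and at $x+2w$. On $[x-w,x+2w]$ these functions are pointwise nondecreasing in $\kappa$. Interpolate linearly between consecutive ones, and continue by vertical translation beyond the first and the last. This gives a continuous family of affine functions $\ell_t$, $t\in\mathbb R$, which on that interval is nondecreasing in $t$ and runs from $-\infty$ to $+\infty$. There each $\ell_t$ lies weakly above or weakly below each $f_\kappa$.

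Divide the regular items with $u_i$ in the strip into two *classes*, according to whether $a_i>b_i$ or $a_i\le b_i$. Let $G$ be a class, containing $r$ lower items. There is a member $\ell$ of our family such that at most $r$ items of $G$ have $v_i<\ell(u_i)$ and at least $r$ have $v_i\le\ell(u_i)$. For $r\ge1$, take the least $t$ with the second property. For $r=0$, take $t$ sufficiently negative.

Form a set $G'$ of exactly $r$ items by taking the items of $G$ strictly below $\ell$, and then items on $\ell$ in order of index. Match the upper items of $G'$ with the equally many lower items of $G\setminus G'$, and exchange each matched pair. Afterwards, the items of $G$ in lower cells are exactly those of $G'$. We do this for every class. Below, the words upper and lower and the symbols $\xi_i,U_S,V_S$ still refer to the original partition.

We claim that every matched pair, with $i$ upper and $j$ lower, satisfies
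$$|u_i-u_j|\le\delta y,\qquad0\le[\xi_i,\xi_j]\le97\eta y.\tag{7}$$
Only the last inequality needs proof. Apply Lemma 4 with $\xi_1=\xi_i$, $\xi_2=\xi_j$, $\xi^-=\xi(x-w,\kappa)$ and $\xi^+=\xi(x+2w,\kappa)$. For every $\kappa\in\mathcal K$ we have $\theta\le\eta y$ by (6).

If $\max(|q_i|,|q_j|)\ge L^{-2}$, take $\kappa=\kappa_i$ or $\kappa=\kappa_j$, according to which item attains the maximum. The hypotheses of part (b) hold, and the bound is $49\eta y$. Otherwise take $\kappa=0$. Then $\rho\le2L^{-2}\le2\eta y$ and $|h_1|,|h_2|\le12$, so part (a) gives $97\eta y$.

*Step 6: The cost of the exchanges.* Let $W$ be the sum of the scales $y$ over all matched pairs. In a class with $a>b$ we have $y\le2a_j$ for the lower item $j$. In the other classes we have $y\le2b_i$ for the upper item $i$. Thus (3) gives
$$W\le2\sum_S\mu_S\le2\Gamma.$$
Let $W_S$ be the sum of the scales of the pairs that meet $S$, and let $\Delta$ denote the change caused by all the exchanges. Then $\sum_SW_S=2W$, $W_S\le U_S$ and $|\Delta U_S|\le\delta W_S$. Four times the change in cost equals
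$$2\sum_S(U_S\Delta U_S-V_S\Delta V_S)+\sum_S\big((\Delta U_S)^2-(\Delta V_S)^2\big).\tag{8}$$
A pair contributes $2[\xi_i,\xi_j]-2(u_i-u_j)^2$ to the first part of (8). That part is therefore at most $194\eta W$.

For the second part, consider a cell with $W_S>0$. It contains a regular item, so $U_S\le|V_S|+4$. If $|V_S|\le4$, its contribution is at most $\eta W_S^2\le8\eta W_S$.

Suppose next that $V_S>4$, and let $i\in S$ be matched with $j$. By (5) we have $b_i<u_i/2$, that is, $a_i>b_i$. Since $j$ is in the same class, $a_j>b_j$, and (5) gives $|q_j|\le4$. Substituting $v=u-2b$, we obtain
$$[\xi_i,\xi_j]=(u_i-u_j)(\pi_i-\pi_j+2|q_j|)-2(b_i-b_j)(q_i-q_j).$$
Here $|\pi_i-\pi_j+2|q_j||\le16$ and $2(q_i-q_j)\ge2V_S\ge U_S$. By (7) and $\eta\le\delta/2$, it follows that $|b_i-b_j|\le65\delta y/U_S$. Hence
$$|\Delta B_S|\le65\,\delta W_S/U_S.\tag{9}$$
The contribution of $S$ is therefore
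$$4(\Delta U_S-\Delta B_S)\Delta B_S\le4|\Delta U_S||\Delta B_S|\le260\eta W_S.$$
The case $V_S<-4$ is symmetric. Altogether, the exchanges increase the cost by $O(\eta W)=O(\eta\Gamma)$.

*Step 7: Light items.* Remove all light items from their cells, which does not increase the cost. Put those with $u_i\le1/L$ into $T$. Of the others, put those with $b_i\le\beta^+$ into $S^+$, and the rest into $S^-$. These cells are distinct. Adding total weights $(x_1,x_2)$ to a cell with current weights $(A',B')$ costs $x_1B'+x_2A'+x_1x_2$.

For $T$ we have $A'+B'\le2U_T\le4$ and $x_1+x_2\le n/L\le\eta$. The increase is $O(\eta)$, which is $O(\eta\Gamma)$ since $\Gamma\ge1$.

For $S^+$ we have $A'\le2U_{S^+}\le4A^+$. Originally $B_{S^+}\le\Gamma/A^+$. If this cell took part in an exchange, then $V_{S^+}>L-2>4$, so (9) applies. In either case $B'=O(\Gamma/A^+)$. Furthermore,
$$x_1\le2n\le2\eta A^+,\qquad x_2\le n\beta^+\le\eta\Gamma/A^+.$$
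The increase is again $O(\eta\Gamma)$, and $S^-$ is symmetric.

*Step 8: The set $J$.* Let $J$ be the set of items now in the lower cells. The new partition costs $(1+O(\eta))\Gamma$, which proves the inequality of the theorem.

The big items of $J$ are described by two terms, and its light items by at most two. Membership in a class $G$ takes seven conditions: $a_i\le2$, $b_i\le2$, $b_i>\beta^+$, $a_i>\beta^-$, two for the strip, and one comparing $a_i$ with $b_i$. The subset $G'$ is then described by two terms. One adds the condition $v_i<\ell(u_i)$, and the other adds $v_i\le\ell(u_i)$ and a bound on $i$. The count of strips in Step 4 completes the proof. □

## 6 An approximation algorithm

We now try all possible cuts recursively, as is done with polygonal separators in geometric packing [1]. Let $\mathcal F_R$ be the family of subsets of $I$ defined by disjunctions of at most $R$ terms. Half-planes cut out $O(n^2)$ subsets of $n$ points in the plane, and these can be listed in polynomial time. Hence $\mathcal F_R$ can be listed in $n^{O(R)}$ time.

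> **Algorithm CUT**
>
> **Input:** Positive weights $a_i,b_i$, an integer $m$ with $2\le m<n$, and $\epsilon$.
>
> **Step 1:** Set $h=\lceil\log m\rceil$. Let $\eta$ be the largest power of $1/4$ not exceeding $\epsilon/(2Ch)$.
>
> **Step 2:** Set $R=\lceil C\eta^{-1/2}\log^{3/2}(n/\eta)\rceil$ and list $\mathcal F_R$.
>
> **Step 3:** Compute $\mathrm{Solve}(I,m)$, where $\mathrm{Solve}(X,t)$ is defined as follows.
>
> - **Step 3.1:** If $|X|\le t$, return the singletons of $X$. Otherwise, if $t=1$, return $\{X\}$.
> - **Step 3.2:** Otherwise return the cheapest of the partitions $\mathrm{Solve}(X\cap J,\lfloor t/2\rfloor)\cup\mathrm{Solve}(X\setminus J,\lceil t/2\rceil)$ over $J\in\mathcal F_R$.
>
> **Output:** The partition $\mathrm{Solve}(I,m)$.

**Proof of Theorem 2.** The cases $m=1$ and $m\ge n$ are trivial. Otherwise we run Algorithm CUT, whose recursion has depth at most $h$. By Theorem 1 and induction on the depth, its output costs at most $(1+C\eta)^h\le e^{\epsilon/2}\le1+\epsilon$ times the optimum. The running time is $n^{O(Rh)}$, and $R=O(\epsilon^{-1/2}\log^2(n/\epsilon))$. □

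## 7 Reducing the number of categories

Let us return to the integer weights of a data set, and write $N=|D|$. The next reduction uses rounding and a configuration linear program, as is customary in packing and scheduling [2, 9].

**Lemma 5** *Suppose that $2\le m<n$ and that $a_ib_i>0$ for some $i$. One can construct an instance of (1) with $(\epsilon^{-1}\log N)^{O(1)}$ items, at most $m$ cells, and weights in $[\epsilon/N^2,3N]$, such that any $(1+\epsilon)$-approximate solution of it yields a $(1+O(\epsilon))$-approximate solution of the original instance. Both transformations take $O(N)+(\epsilon^{-1}\log N)^{O(1)}$ time.*

**Proof.** *Few types.* Replace each zero weight by $\epsilon/N^2$. This adds at most $2\epsilon$ to the cost of any partition, and that cost was at least 1. Then round every weight up to a power of $1+\epsilon$, using a table for the integers up to $N$. Each cost grows by a factor between $1$ and $1+O(\epsilon)$, so we may work with the rounded weights.

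Items with equal weights have the same *type*. Choose an integer $d=O(\epsilon^{-2}\log^2(N/\epsilon))$ such that there are at most $d$ types, and all ratios $A_S/B_S$ lie in $d$ intervals of the form $[s,2s]$. Let $n_\tau$ be the number of items of type $\tau$.

*Few cells.* Consider a partition of cost $\Gamma$ with $t>2d$ nonempty cells. More than $d$ of them cost at most $2\Gamma/t$ each. Two of these, $S'$ and $S''$, have ratios within a factor 2 of each other. Merging them adds
$$A_{S'}B_{S''}+A_{S''}B_{S'}\le\frac{2\Gamma}{t}\Big(\sqrt2+\frac1{\sqrt2}\Big)\le\frac{5\Gamma}{t}.\tag{10}$$

If $m\le8d/\epsilon$, put $(I',m')=(I,m)$. Otherwise let
$$r=\lfloor\epsilon m/(4d)\rfloor,\qquad m'=\lfloor m/r\rfloor-d\le8d/\epsilon,$$
and let $I'$ contain $\lfloor n_\tau/r\rfloor$ items of each type $\tau$. Then $I$ consists of $r$ copies of $I'$ and fewer than $rd$ spare items. From a solution of $(I',m')$ we obtain one of $(I,m)$ by taking $r$ copies of it and making the spare items singletons. We show that some solution of this form is nearly optimal.

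Let $m_1=m-4rd\ge(1-\epsilon)m$, and let $\mathcal S_1$ be an optimal partition of $I$ into $m_1$ cells, of cost $\Gamma_1$. Repeated use of (10) gives
$$\Gamma_1\le(1+10/m)^{\epsilon m}\operatorname{opt}(I,m)\le e^{10\epsilon}\operatorname{opt}(I,m).$$
Put $E(S)=A_SB_S-\sum_{i\in S}a_ib_i$. Every cell of $\mathcal S_1$ has $E(S)\le10\Gamma_1/m_1$. This is clear for the two cells in (10). Any other cell has a split that saves at least $E(S)/2$, the expected saving of a random split. By optimality, this saving cannot exceed the price (10) of a merger.

Now assign multiplicities $x_S\ge0$ to the cells of $\mathcal S_1$. Require that $\sum_Sx_S=m_1/r$, and that the cells, counted with multiplicity, contain exactly $n_\tau/r$ items of each type $\tau$. The choice $x_S=1/r$ is feasible. A basic solution minimizing $\sum_Sx_SE(S)$ has at most $d+1$ nonzero entries. Round these up and delete the surplus items. This gives a partition of $I'$ into at most $m_1/r+d+1\le m'$ cells, whose values of $E$ add up to at most
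$$\frac1r\sum_{S\in\mathcal S_1}E(S)+\frac{10(d+1)\Gamma_1}{m_1}.$$
The cost of any partition of $I$ is $\sum_ia_ib_i+\sum_SE(S)$, and singletons have $E=0$. The resulting solution of $(I,m)$ thus costs at most
$$\Gamma_1+10r(d+1)\Gamma_1/m_1\le(1+10\epsilon)\Gamma_1.$$
It therefore suffices to solve $(I',m')$ approximately.

*Few items.* Let $I'$ have $n'_\tau$ items of type $\tau$. Glue them into bundles of $g=\max\{1,\lfloor\epsilon n'_\tau/m'^2\rfloor\}$ items, with at most one smaller bundle. This leaves $O(dm'^2/\epsilon)=O(d^3/\epsilon^3)$ bundles in all, and they are the items of the final instance.

Given a partition of $I'$, choose for each type a cell holding at least $n'_\tau/m'$ of its items. In every other cell, round the number of these items down to a multiple of $g$, and move the excess to the chosen cell. That cell receives at most $m'(g-1)\le\epsilon n'_\tau/m'$ items of the type. The new partition can be formed from bundles, and no $A_S$ or $B_S$ has grown by more than a factor $1+\epsilon$. Thus gluing raises the optimum by a factor of at most $(1+\epsilon)^2$. □

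**Proof of Theorem 3.** The cases $m=1$ and $m\ge n$ are trivial. If $a_ib_i=0$ for all $i$, then two cells achieve cost zero. Otherwise apply Lemma 5 and then Theorem 2, with $\epsilon$ divided by a suitable constant. The time is
$$O(N)+2^{O(\epsilon^{-1/2}\log^4(\epsilon^{-1}\log N))}.$$
If $\log N\le1/\epsilon$, this is the claimed bound. If not, the exponent is $O(\sqrt{\log N}\,(\log\log N)^4)$, and the second summand is $O(N)$. □

**Proof of Corollary 1.** Let $m=2^k$, and exclude the trivial cases as above.

Suppose first that $m\le\epsilon^{-1/3}$. Apply Lemma 5, obtaining $n^*$ items, and use dynamic programming with trimming in the manner of [10, 14]. Insert the items one at a time, recording the $2m$ sums $A_S,B_S$. Among records that agree after their nonzero entries are rounded up to powers of $1+\epsilon/(4n^*)$, keep only one. This loses a factor of at most $e^{\epsilon/2}$ in the cost, and takes $(\epsilon^{-1}\log N)^{O(m)}$ time. Distinguishing the same two cases for $\log N$, we get the claimed time bound. The relative error $O(\epsilon)$ in $H$ gives an additive error $O(\epsilon)$ in $\zeta$, and we rescale $\epsilon$.

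Suppose now that $m>\epsilon^{-1/3}$. For the analysis, divide the $a_i$ by $|D^+|$ and the $b_i$ by $|D^-|$. An optimal partition has a cell $T$ with $A_T+B_T\le2/m$. By Lemma 1(b), every cell with $\min(A_S,B_S)>4/m$ is a singleton. We may therefore give each item with $\min(a_i,b_i)>4/m$ a cell of its own. The remaining instance has optimum at most
$$\frac4m\sum_S(A_S+B_S)\le\frac8m.$$
Solve it by Theorem 3 with relative error $\epsilon^{2/3}/8$. The additive error is at most $\epsilon^{2/3}/m\le\epsilon$, and the time is as claimed. □

## 8 Lower bounds

We use the following result on ETH [11]. The job lengths in [6] are half-integers, and we have doubled them.

**Lemma 6 (Lemma 4 and Section 3.2 in [6])** *There are constants $0<c_1<c_2$ and a family of instances, with size parameter $\nu$, as follows. An instance consists of positive integers $t_1,\dots,t_n,m,Q$ with $m,Q\le\nu^{1+o(1)}$ and $\sum_it_i=mQ$. Let $Z$ be the minimum of $\sum_S(\sum_{i\in S}t_i)^2$ over partitions into at most $m$ cells. Under ETH, for no $\gamma>0$ can one distinguish $Z\le mQ^2+c_1\nu$ from $Z\ge mQ^2+c_2\nu$ in $2^{O(\nu^{1-\gamma})}$ time.*

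**Proof of Theorem 4.** Given such an instance, let $k=\lceil\log m\rceil$, and add $2^k-m$ further numbers equal to $Q$. Form a data set with one category $a_i=b_i=t_i$ for each number. Then $|D^+|=|D^-|=2^kQ\le\nu^{2+o(1)}$.

The average of $A_S$ over $2^k$ cells is $Q$. If a new item shares its cell with items of total weight $s>0$, then another cell, possibly empty, has weight $t<Q$. Moving those items there changes the cost by $2s(t-Q)<0$. Hence the new items are singletons in every optimal partition, and the minimum of $H$ is $Z+(2^k-m)Q^2$. In the first case of Lemma 6, this minimum is at most $\nu^{3+o(1)}$.

A relative error $\epsilon=\nu^{-2-\gamma}$ thus changes that value by $o(\nu)$, and distinguishes the two cases. Since $|D^+||D^-|\le\nu^{4+o(1)}$, an additive error $\epsilon=\nu^{-3-\gamma}$ in $\zeta$ does the same. Both $(2+\gamma)(1/2-\gamma)$ and $(3+\gamma)(1/3-\gamma)$ are less than $1-\gamma$, so either algorithm would contradict Lemma 6. □

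We close with the limits of these results. They concern the discounted Hamming distance of depth one. At larger depth, cells with nearby words interact, and the two sides of a cut are no longer independent problems. For arbitrary weights written in binary, which cannot come from an explicitly listed data set, Theorem 2 gives only a quasi-polynomial scheme. Finally, Algorithm CUT determines the right exponents, but its constants are too large for practical use.
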